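\documentclass[reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathcal P}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\Cbp}{\mathcal C_{b,p}}
\newcommand{\Eu}{E^{\uparrow}}
\newcommand{\Eud}{E^{\uparrow\downarrow}}
\newcommand{\lc}{\preceq_{\mathrm c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\operatorname{mean}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Which classes of dual potentials suffice?]{Weak Optimal Transport:\\ Which Classes of Dual Potentials Suffice?}
\author{Claude}
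\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dual of a weak transport problem can often be restricted to a small class of potentials. Pramenkovi\'c showed that convex potentials on $\R^d$ suffice exactly when the cost decreases in convex order. He extended this to cones that satisfy a hull formula, which can fail on noncompact spaces.

We prove such an equivalence on every Polish space, for convex classes of continuous potentials that are stable under maxima. The class need not be a cone, and no hull formula is assumed. The statement is sharp in two ways: for closed classes, stability under maxima is necessary, and an example on the line shows that one must admit integrable increasing limits of potentials. For closed translation invariant classes no limits are needed. We also treat dual attainment and compute the restricted dual value of an arbitrary nonnegative Borel cost.
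\end{abstract}

\maketitle

\section{Introduction}

In the weak transport problem of Gozlan, Roberto, Samson and Tetali \cite{GRST}, the price of moving the mass at a point may depend nonlinearly on how this mass is spread out. Martingale constraints, entropic penalties and barycentric costs are all of this form. We refer to \cite{BBP,BPRS} for the general theory.

Throughout, $X$ and $Y$ are Polish metric spaces, $p\ge1$, and $w:=1+d_Y(\cdot,y_0)^p$ for a fixed $y_0\in Y$. A function $f$ has \emph{$p$-growth} if $|f|/w$ is bounded. The continuous functions of $p$-growth form the space $\Cp(Y)$, and $\Cbp(Y)$ consists of those which are bounded below. The set $\PP_p(Y)$ of probabilities integrating $w$ carries the topology induced by $\Cp(Y)$. A cost $C:X\times\PP_p(Y)\to[0,\infty]$ will be called \emph{standard} if it is lower semicontinuous (lsc) and convex in its second argument. For such a cost and for $\mu\in\PP(X)$, $\nu\in\PP_p(Y)$, one has
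\begin{equation}\label{eq:dual}
V(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x)=\sup_{\psi\in\Cbp(Y)}\mu(\psi^C)-\nu(\psi).
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings, $(\pi_x)_x$ is the disintegration of $\pi$, and $\psi^C(x):=\inf_\rho\rho(\psi)+C(x,\rho)$.

Pramenkovi\'c \cite[Theorem 1.1]{Pr} proved that for $Y=\R^d$ the supremum can be restricted to convex functions, for all marginals, if and only if $C(x,\cdot)$ decreases in the convex order $\lc$. His most general version concerns \emph{semi-stable cones}. These are convex cones of lsc functions of $p$-growth that contain the constants, are closed under suprema of $p$-growth, and consist of suprema of their continuous members. Write $\rho\preceq_E\rho'$ if $\rho(f)\le\rho'(f)$ for all $f\in E$. By \cite[Theorem 6.1]{Pr}, the equivalence holds for a semi-stable cone $E$ and its order, \emph{provided that}
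\begin{equation}\label{H}\tag{H}
\sup\{f(y): f\in E,\ f\le\psi\}=\inf\{\xi(\psi):\delta_y\preceq_E\xi\},\qquad \psi\in\Cbp(Y),\ y\in Y.
\end{equation}

This result has two limitations. First, \eqref{H} is automatic on compact spaces \cite{Ed,Me}, but formulas of this type can fail on locally compact ones \cite{DW}. It is left open in \cite{Pr} what survives without it. Second, a cone cannot express a quantitative constraint on the potential, such as the Lipschitz bound in the Kantorovich--Rubinstein formula. We remove both limitations.

A \emph{class of potentials} is a convex set $E\subseteq\Cp(Y)$ with $0\in E$ and $E+\R=E$. It is \emph{max-stable} if $f\vee g\in E$ for all $f,g\in E$. We denote by $\Eu$ the set of functions $Y\to(-\infty,\infty]$ that are bounded below and are pointwise limits of increasing sequences in $E$. The role of the order is played by
\[
D_E(\rho,\rho'):=\sup_{f\in E}\rho(f)-\rho'(f)\in[0,\infty],\qquad\rho,\rho'\in\PP_p(Y).
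\]
We call a cost \emph{$E$-monotone} if
\[
C(x,\rho')\le C(x,\rho)+D_E(\rho,\rho')\qquad\text{for all }x,\rho,\rho'.
\]
If $E$ is a cone, then $D_E$ takes only the values $0$ and $\infty$, and this says that $C(x,\cdot)$ is $\preceq_E$-decreasing. Finally, $E$ is \emph{closed} if it contains every $h\in\Cp(Y)$ with $\rho(h)-\rho'(h)\le D_E(\rho,\rho')$ for all $\rho,\rho'$. Any class defined by a family of inequalities $\rho_i(f)\le\rho_i'(f)+c_i$ is closed.

\begin{theorem}\label{main}
Let $E$ be a max-stable class of potentials on a Polish space $Y$, and let $C$ be a standard cost. Then
\begin{equation}\label{eq:main}
V(\mu,\nu)=\sup_{\substack{\psi\in\Eu\\ \nu(\psi)<\infty}}\mu(\psi^C)-\nu(\psi)\qquad\text{for all }\mu\in\PP(X),\ \nu\in\PP_p(Y)
\end{equation}
if and only if $C$ is $E$-monotone.

If moreover $Y$ is a separable Banach space and $E$ is closed and translation invariant, the same equivalence holds with the supremum taken over $E\cap\Cbp(Y)$.
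\end{theorem}

For the convex functions on $\R^d$, the last assertion is \cite[Theorem 1.1]{Pr}. The first assertion applies to the continuous members of every semi-stable cone. In this generality the potentials must be allowed to grow faster than $w$: Example \ref{ex} gives a semi-stable cone on $\R$ and a decreasing linear cost for which the primal value is $1$, while the members of the cone only reach $0$. So \cite[Theorem 6.1]{Pr} becomes false if \eqref{H} is simply deleted.

Our second result shows that max-stability is exactly the property on which the theorem depends.

\begin{theorem}\label{nec}
For a closed class of potentials $E$ on a Polish space $Y$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $E$ is max-stable.
\item Formula \eqref{eq:main} holds for every Polish $X$ and every $E$-monotone standard cost.
\item For all $\mu,\nu\in\PP_p(Y)$,
\[
D_E(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int D_E(\delta_x,\pi_x)\,d\mu(x).
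\]
\end{enumerate}
\end{theorem}

There are two further results. Theorem \ref{att} shows that for an $E$-monotone cost the $L^1(\nu)$-distance from \emph{any} potential to $E$ is at most its suboptimality. It also extends the attainment results of \cite{Pr} to all max-stable classes. Theorem \ref{gen} gives the restricted dual value for fixed marginals when the cost is not monotone and the potentials are merely measurable.

Replacing a potential by its hull, and testing the converse on Dirac masses, is the scheme of \cite{Pr}. Our main new step is to raise the potential, before taking the hull, to a function that is coercive but has almost the same $\nu$-integral. For coercive functions a hull formula always holds. That formula is a relative of Edwards' theorem \cite{Ed}, of which versions beyond cones are used in pluripotential theory \cite{DR,Wi}. For cones, (a)$\Rightarrow$(c) is the dilation theorem of Strassen and Meyer \cite{St,Me}; see Ciosmak \cite{Ci1,Ci2} for later versions. The implication (c)$\Rightarrow$(a) for cones on compact spaces is due to Yang and Yang \cite{YY}, who also describe the minimax proof of the hull formula in that setting. Ghoussoub \cite{Gh} connects balayage with weak transport, again on compact spaces.

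\medskip

Section \ref{sec:pre} contains the hull formulas. The two theorems and the counterexample are proved in Section \ref{sec:main}, and attainment is the subject of Section \ref{sec:att}. Concrete classes are discussed in Section \ref{sec:app} and arbitrary costs in Section \ref{sec:gen}.

\section{Preliminary Results}\label{sec:pre}

We will use without comment that $D_E$ is jointly convex and lsc, vanishes on the diagonal, and satisfies the triangle inequality. By monotone convergence,
\begin{equation}\label{eq:jensen}
\rho(\psi)\le\rho'(\psi)+D_E(\rho,\rho'),\qquad\psi\in\Eu.
\end{equation}

\subsection{Coercive Functions and Their Hulls}
The following is a standard form of the minimax theorem.

\begin{lemma}\label{minimax}
Let $K$ be a nonempty convex set with a Hausdorff topology, let $\mathcal L$ be a nonempty family of affine functions $K\to\R$ with compact sublevel sets, and let $s\in\R$. If $\inf_KL\le s$ for every convex combination $L$ of members of $\mathcal L$, then there is $\xi\in K$ with $L(\xi)\le s$ for all $L\in\mathcal L$.
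\end{lemma}

\begin{proof}
Fix $L_1,\dots,L_n\in\mathcal L$ and $\eps>0$. If the convex set $\{(L_i(\xi))_{i\le n}:\xi\in K\}$ missed $(-\infty,s+\eps)^n$, a separating hyperplane would give a probability vector $\lambda$ with $\sum_i\lambda_iL_i\ge s+\eps$ on $K$. This is excluded. Hence the compact sets $\{L\le s+\eps\}$, with $L\in\mathcal L$ and $\eps>0$, have the finite intersection property.
\end{proof}

\begin{definition}
A function $g:Y\to(-\infty,\infty]$ is \emph{coercive} if it is lsc, not identically $\infty$, and $\{g\le tw\}$ is compact for every $t\ge0$.
\end{definition}

A coercive function is bounded below, because it is lsc on the compact set $\{g\le0\}$.

\begin{lemma}\label{coer}
Let $g,g'$ be coercive and $f\in\Cp(Y)$.
\begin{enumerate}[label=(\roman*)]
\item The functions $g-f$ and $g\wedge g'$ are coercive.
\item The map $\xi\mapsto\xi(g)$ has compact sublevel sets in $\PP_p(Y)$.
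\item Let $\nu\in\PP_p(Y)$ and $\eps>0$. Every $\nu$-integrable Borel function $\psi:Y\to[-\infty,\infty]$ has a coercive majorant with $\nu$-integral at most $\nu(\psi)+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|f|\le Mw$, then $\{g-f\le tw\}$ is a closed subset of $\{g\le(t+M)w\}$. The set $\{g\wedge g'\le tw\}$ is a union of two compact sets.

(ii) The set $\{\xi:\xi(g)\le M\}$ is closed since $g$ is lsc and bounded below. Its members satisfy
\[
\int_{\{g>tw\}}w\,d\xi\le\frac{M+|\inf g|}{t},\qquad t>0.
\]
So they are tight and integrate $w$ uniformly, which gives compactness in $\PP_p(Y)$.

(iii) Truncate $\psi$ from below and use outer regularity of $\nu$ (the Vitali--Carath\'eodory theorem). This gives an lsc function $h\ge\psi$, bounded below, with $\nu(h)\le\nu(\psi)+\eps/2$. The finite measure $w\nu$ is tight, so there are increasing compact sets $K_n$ with $\int_{K_n^c}w\,d\nu\le\eps2^{-n-1}$. The function
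\[
h+w\sum_{n\ge1}1_{K_n^c}
\]
is lsc, dominates $\psi$, and has integral at most $\nu(\psi)+\eps$. Outside $K_n$ it is at least $(n-|\inf h|)w$, so it is coercive.
\end{proof}

The \emph{hull} of a coercive function $g$ is $g^E:=\sup\{f\in E:f\le g\}$. The next lemma replaces assumption \eqref{H}.

\begin{lemma}\label{hull}
Let $E$ be max-stable and $g$ coercive. Then $g^E\in\Eu$ and
\[
\rho(g^E)=\min_{\xi\in\PP_p(Y)}\xi(g)+D_E(\rho,\xi),\qquad\rho\in\PP_p(Y).
\]
\end{lemma}

\begin{proof}
For each rational $q$, the set $\{g^E>q\}$ is the union of the open sets $\{f>q\}$ with $f\in E$, $f\le g$. By the Lindel\"of property countably many of them suffice. Thus $g^E$ is the supremum of a sequence in $E$, which we may start with the constant $\inf g$. Taking running maxima shows that $g^E\in\Eu$. By \eqref{eq:jensen}, $\rho(g^E)\le\xi(g)+D_E(\rho,\xi)$ for all $\xi$.

It remains to find a $\xi$ with the reverse inequality when $s:=\rho(g^E)$ is finite. On $K:=\{\xi\in\PP_p(Y):\xi(g)<\infty\}$ consider
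\[
L_f(\xi):=\xi(g-f)+\rho(f),\qquad f\in E.
\]
This family is convex, and its members have compact sublevel sets by Lemma \ref{coer}(i),(ii). Given $f$, put $c:=\inf(g-f)\in\R$. Then $f+c\in E$ and $f+c\le g$. Testing with Dirac masses gives $\inf_KL_f\le\rho(f+c)\le s$. Lemma \ref{minimax} now yields $\xi\in K$ with $\xi(g)+D_E(\rho,\xi)=\sup_fL_f(\xi)\le s$.
\end{proof}

For the second part of Theorem \ref{main} we need a variant that preserves $p$-growth.

\begin{lemma}\label{hull2}
Let $E$ be max-stable and $\psi=Mw-h$, where $M>0$ and $h$ is bounded and continuous. The function
\[
u(y):=\inf_{\xi\in\PP_p(Y)}\xi(\psi)+D_E(\delta_y,\xi)
\]
is universally measurable, satisfies $\inf\psi\le u\le\psi$, and
\begin{equation}\label{eq:u}
\rho(u)=\inf_{\xi\in\PP_p(Y)}\xi(\psi)+D_E(\rho,\xi),\qquad\rho\in\PP_p(Y).
\end{equation}
\end{lemma}

\begin{proof}
The bounds follow from $D_E\ge0$ and from the choice $\xi=\delta_y$. Fix $\eps>0$. By \cite[Propositions 7.47 and 7.50]{BS}, $u$ is universally measurable, and there is a universally measurable map $y\mapsto\xi_y$ with $\xi_y(\psi)+D_E(\delta_y,\xi_y)\le u(y)+\eps$. The mixture $\xi:=\int\xi_y\,d\rho(y)$ satisfies $\xi(\psi)\le\rho(u)+\eps$, so $\xi\in\PP_p(Y)$. For $f\in E$,
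\[
\xi(\psi)+\rho(f)-\xi(f)=\int\big[\xi_y(\psi)+f(y)-\xi_y(f)\big]d\rho(y)\le\rho(u)+\eps.
\]
This proves ``$\ge$'' in \eqref{eq:u}.

Now let $\xi\in\PP_p(Y)$ be arbitrary, and choose a coercive $g\ge\psi$ with $\xi(g)\le\xi(\psi)+\eps$. Lemma \ref{hull} at Dirac masses gives $u\le g^E$. The same lemma at $\rho$ gives
\[
\rho(u)\le\rho(g^E)\le\xi(\psi)+\eps+D_E(\rho,\xi).\qedhere
\]
\end{proof}

\subsection{Conjugates and Duality}
For a Borel cost $C\ge0$ and a Borel function $\psi:Y\to[-\infty,\infty]$, we set
\[
\psi^C(x):=\inf\big\{\rho(\psi)+C(x,\rho):\rho\in\PP_p(Y),\ \rho(\psi^+)+C(x,\rho)<\infty\big\},
\]
with $\inf\emptyset=\infty$. For $\psi$ bounded below this is the usual conjugate. The map $\psi\mapsto\psi^C$ preserves order, and $\psi^C$ is universally measurable by \cite[Proposition 7.47]{BS}.

When the marginals are fixed and $\psi$ is $\nu$-integrable, we write
\[
J(\psi):=\mu(\psi^C)-\nu(\psi).
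\]
This is well defined if $\psi$ is bounded below. It is also well defined if $V(\mu,\nu)<\infty$, because $\psi^C(x)\le\pi_x(\psi)+C(x,\pi_x)$ holds $\mu$-a.e.\ for every coupling $\pi$ of finite cost. In either case we have the weak duality inequality $J(\psi)\le V(\mu,\nu)$.

\begin{lemma}\label{conj}
Let $E$ be max-stable, $C\ge0$ Borel and $E$-monotone, and $g$ coercive. Then $(g^E)^C=g^C$.
\end{lemma}

\begin{proof}
Since $g^E\le g$, we have $(g^E)^C\le g^C$. Given $\rho$, let $\xi$ be a minimizer in Lemma \ref{hull}. Then
\[
\rho(g^E)+C(x,\rho)=\xi(g)+D_E(\rho,\xi)+C(x,\rho)\ge\xi(g)+C(x,\xi)\ge g^C(x).\qedhere
\]
\end{proof}

From the general theory we take the following statement.

\begin{theorem}[{\cite[Theorem 1.3]{BBP}, \cite[Theorem 1.2]{BPRS}}]\label{wot}
For a standard cost, $\mu\in\PP(X)$ and $\nu\in\PP_p(Y)$, formula \eqref{eq:dual} holds and the infimum in it is attained.
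\end{theorem}

\section{Proof of the Main Theorems}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: monotonicity is sufficient.}
Let $\psi\in\Cbp(Y)$ and $\eps>0$. Lemma \ref{coer}(iii) gives a coercive $g\ge\psi$ with $\nu(g)\le\nu(\psi)+\eps$. Its hull $g^E$ belongs to $\Eu$ and is $\nu$-integrable. By Lemma \ref{conj},
\[
J(g^E)=\mu(g^C)-\nu(g^E)\ge\mu(\psi^C)-\nu(g)\ge J(\psi)-\eps.
\]
Theorem \ref{wot} and weak duality now give \eqref{eq:main}.

\emph{Step 2: monotonicity is necessary.}
Fix $x,\rho,\rho'$. If $\psi\in\Eu$ and $\rho'(\psi)<\infty$, then \eqref{eq:jensen} gives
\[
\psi^C(x)-\rho'(\psi)\le C(x,\rho)+\rho(\psi)-\rho'(\psi)\le C(x,\rho)+D_E(\rho,\rho').
\]
By \eqref{eq:main}, the supremum of the left-hand side over such $\psi$ is $V(\delta_x,\rho')=C(x,\rho')$. Since $E\cap\Cbp(Y)\subseteq\Eu$, this also proves necessity in the second assertion.

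\emph{Step 3: continuous potentials.}
Let $Y$ and $E$ be as in the second assertion, take $y_0=0$, and let $C$ be $E$-monotone. Given $\psi_0\in\Cbp(Y)$, choose $M>0$ with $\psi_0\le Mw$. The function $Mw-\psi_0\ge0$ is the increasing limit of bounded Lipschitz functions $h_n$. Then $Mw-h_n\downarrow\psi_0$, so $\liminf_nJ(Mw-h_n)\ge J(\psi_0)$. It therefore suffices to consider $\psi=Mw-h$ with $h$ bounded and Lipschitz. We show that the function $u$ of Lemma \ref{hull2} lies in $E\cap\Cbp(Y)$ and that $J(u)\ge J(\psi)$.

There is a constant $L$ with $|\psi(z+v)-\psi(z)|\le L\|v\|w(z)$ for all $z$ and all $\|v\|\le1$. In the infimum defining $u(y)$ we may restrict to those $\xi$ with $\xi(\psi)\le\psi(y)+1$. They satisfy $\xi(w)\le w(y)+A$, where $A:=(2\|h\|_\infty+1)/M$. Let $\xi^v$ be the image of $\xi$ under $z\mapsto z+v$. Translation invariance of $E$ gives $D_E(\delta_{y+v},\xi^v)=D_E(\delta_y,\xi)$. Hence
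\[
u(y+v)\le u(y)+L\|v\|\,(w(y)+A),\qquad\|v\|\le1.
\]
Exchanging $y$ and $y+v$ shows that $u$ is continuous, so $u\in\Cbp(Y)$. By \eqref{eq:u} and the triangle inequality, $\rho(u)\le\rho'(u)+D_E(\rho,\rho')$ for all $\rho,\rho'$. As $E$ is closed, $u\in E$. Finally, \eqref{eq:u} and monotonicity give
\[
\rho(u)+C(x,\rho)\ge\inf_\xi\xi(\psi)+C(x,\xi)=\psi^C(x).
\]
Thus $u^C\ge\psi^C$. Together with $u\le\psi$, this yields $J(u)\ge J(\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
The implication (a)$\Rightarrow$(b) is part of Theorem \ref{main}.

Assume (b). Take $X=Y$ and $C(x,\rho):=D_E(\delta_x,\rho)$. This cost is standard, and it is $E$-monotone by the triangle inequality. Choosing $\rho=\delta_x$ shows that $\psi^C\le\psi$. So (b) and \eqref{eq:jensen} give $V(\mu,\nu)\le D_E(\mu,\nu)$. The reverse inequality follows by integrating $f(x)-\pi_x(f)\le C(x,\pi_x)$ for $f\in E$. The minimum is attained by Theorem \ref{wot}, and (c) follows.

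Assume (c), and let $h=f\vee g$ with $f,g\in E$. At each $x$ the function $h$ agrees with one of its minorants $f,g$. Therefore $h(x)-\xi(h)\le D_E(\delta_x,\xi)$ for all $\xi$. Integrating along an optimal coupling in (c) gives $\mu(h)-\nu(h)\le D_E(\mu,\nu)$ for all $\mu,\nu$. As $E$ is closed, $h\in E$.
\end{proof}

\begin{remark}
Let $S$ be a semi-stable cone and $E:=S\cap\Cp(Y)$. Then $E$ is max-stable. By the Lindel\"of argument in Lemma \ref{hull}, each member of $S$ is an increasing limit of members of $E$, so $S$ and $E$ define the same order. If $S$ satisfies \eqref{H}, then the function $u$ of Lemma \ref{hull2} belongs to $S$. The reduction to $\psi=Mw-h$ and the inequality $J(u)\ge J(\psi)$ in Step 3 use no linear structure. They therefore recover \cite[Theorem 6.1]{Pr}.
\end{remark}

Without \eqref{H} or translation invariance, potentials of $p$-growth do not suffice in general, even for a closed cone on the line.

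\begin{example}\label{ex}
Let $Y=\R$, $y_0=0$, $\N=\{1,2,\dots\}$ and $t_{k,n}:=1/(kn^p)$. Let $E$ consist of all $f\in\Cp(\R)$ with
\begin{equation}\label{eq:ex}
f(k+1/n)\le(1-t_{k,n})f(0)+t_{k,n}f(-n)\qquad\text{for all integers }k\ge1,\ n\ge2.
\end{equation}
This is a closed max-stable cone. The functions of $p$-growth that are suprema of members of $E$ form a semi-stable cone $S$ with the same order. All members of $S$ are lsc and satisfy \eqref{eq:ex}. Let $X$ be a single point, and consider the standard cost
\[
C(\rho):=\rho(\R\setminus\N).
\]

We claim that $C$ is $\preceq_E$-decreasing. For integers $k\ge1$ and $N\ge3$, put
\[
f_{k,N}(y):=(1-N|y-k|)^++k|y|^p\min\{1,(1-N-y)^+\}.
\]
This function is nonnegative, vanishes at $0$, and equals $k|y|^p$ for $y\le-N$. Its value at $k'+1/n$ is zero unless $k'=k$ and $n>N$. In that case the left-hand side of \eqref{eq:ex} is at most $1$ and the right-hand side equals $1$. Hence $f_{k,N}\in E$. As $N\to\infty$, we have $f_{k,N}\to1_{\{k\}}$ pointwise, with $0\le f_{k,N}\le kw$. So $\rho\preceq_E\rho'$ implies $\rho(\{k\})\le\rho'(\{k\})$ for each $k\in\N$, which proves the claim.

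For $\nu=\delta_0$ the primal value is $1$. Let $\psi\in S$ with $|\psi|\le Mw$. Lower semicontinuity and \eqref{eq:ex} give
\[
\psi(k)\le\liminf_{n\to\infty}\psi(k+1/n)\le\psi(0)+M/k.
\]
Since $C(\delta_k)=0$, we get $\psi^C\le\inf_k\psi(k)\le\psi(0)$, that is, $J(\psi)\le0$. Thus the dual restricted to $S$ has value $0$. In contrast, $\psi:=\sup_kf_{k,3}\in\Eu$ satisfies $\psi(0)=0$ and $\psi\ge1_\N$, so $J(\psi)=1$.
\end{example}

\section{Attainment Considerations}\label{sec:att}

We use the two conditions of \cite{BPRS}. The first asks for $a\in L^1(\mu)$, $b\in L^1(\nu)$ and a convex increasing $h:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{B}\tag{B}
C(x,\rho)\le a(x)+\rho(b)+\int h\Big(\frac{d\rho}{d\nu}\Big)d\nu\qquad\text{whenever }\rho\ll\nu.
\end{equation}
The second asks that for all $x,\rho$ and all Borel sets $Y_k\uparrow Y$,
\begin{equation}\label{C}\tag{C}
\limsup_kC(x,\rho_k)\le C(x,\rho),\qquad\text{where }\rho_k:=\rho(\,\cdot\mid Y_k).
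\end{equation}
For a standard cost satisfying both, \cite[Theorem 1.2]{BPRS} provides Borel functions $\phi\in L^1(\mu)$ and $\psi\in L^1(\nu)$, with $\psi>-\infty$ everywhere, such that
\begin{equation}\label{eq:bprs}
\mu(\phi)-\nu(\psi)=V(\mu,\nu),\qquad\phi(x)\le\rho(\psi)+C(x,\rho)\ \text{ whenever }\psi\in L^1(\rho).
\end{equation}

Let $\Eud$ be the set of pointwise limits, with values in $[-\infty,\infty]$, of decreasing sequences in $\Eu$. A $\nu$-integrable Borel function $\psi$ is \emph{optimal} if $J(\psi)=V(\mu,\nu)$.

\begin{theorem}\label{att}
Let $E$ be max-stable, let $C$ be standard and $E$-monotone, and assume $V(\mu,\nu)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Every $\nu$-integrable Borel function $\psi$ satisfies
\[
\inf_{f\in E}\|\psi-f\|_{L^1(\nu)}\le V(\mu,\nu)-J(\psi).
\]
\item Every optimal $\psi$ agrees $\nu$-a.e.\ with some $\psi^*\in\Eud$. Under \eqref{C}, $\psi^*$ can be chosen optimal.
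\item Under \eqref{B} and \eqref{C}, there is an optimal potential in $\Eud$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $V=V(\mu,\nu)$.

\emph{Step 1: distance to the class.}
We may assume $J(\psi)>-\infty$. Let $g\ge\psi$ be coercive with $\nu(g)\le\nu(\psi)+\eps$. Lemma \ref{conj} and weak duality give $V\ge J(g^E)\ge J(\psi)+\nu(\psi)-\nu(g^E)$. Both $\psi$ and $g^E$ lie below $g$, so
\begin{equation}\label{eq:dist}
\|\psi-g^E\|_{L^1(\nu)}\le2\nu(g)-\nu(\psi)-\nu(g^E)\le2\eps+V-J(\psi).
\end{equation}
Since $g^E$ is an $L^1(\nu)$-limit of members of $E$, this proves (i).

\emph{Step 2: construction of $\psi^*$.}
Let $\psi$ be optimal. By Lemma \ref{coer}(i),(iii), there is a decreasing sequence of coercive functions $g_n\ge\psi$ with $\nu(g_n)\le\nu(\psi)+1/n$. The hulls $u_n:=g_n^E$ decrease to some $\psi^*\in\Eud$. By \eqref{eq:dist}, $\psi^*=\psi$ holds $\nu$-a.e. By Lemma \ref{conj}, $u_n^C\ge\psi^C$ for all $n$.

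\emph{Step 3: optimality of $\psi^*$.}
As in \cite[Section 4]{Pr}, we use \eqref{C} to pass to the limit. Fix $x,\rho$ with $\rho((\psi^*)^+)+C(x,\rho)<\infty$. The sets $Y_k:=\{u_k\le k\}\cup\{\psi^*=\infty\}$ increase to $Y$. For large $k$, the measure $\rho_k$ is defined, $C(x,\rho_k)$ is finite, and $u_n\le k$ holds $\rho_k$-a.e.\ for all $n\ge k$. By monotone convergence,
\[
\psi^C(x)\le\lim_n\rho_k(u_n)+C(x,\rho_k)=\rho_k(\psi^*)+C(x,\rho_k).
\]
Now $\rho_k(\psi^*)\to\rho(\psi^*)$ in $[-\infty,\infty)$, so \eqref{C} gives $\psi^C(x)\le\rho(\psi^*)+C(x,\rho)$. Hence $(\psi^*)^C\ge\psi^C$ and $J(\psi^*)=V$. This proves (ii).

\emph{Step 4: existence.}
Take $(\phi,\psi)$ as in \eqref{eq:bprs}, and let $\rho(\psi^+)+C(x,\rho)<\infty$. With $Y_k:=\{\psi\ge-k\}$ we have $\psi\in L^1(\rho_k)$, so $\phi(x)\le\rho_k(\psi)+C(x,\rho_k)$. Letting $k\to\infty$ as above gives $\phi(x)\le\rho(\psi)+C(x,\rho)$. Thus $\phi\le\psi^C$, so $\psi$ is optimal and (iii) follows from (ii).
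\end{proof}

\begin{remark}
The constant in (i) is sharp. Equality holds for $C=0$, $E$ the constant functions, and $\psi=1_A$ with $0<\nu(A)\le1/2$.

If $C$ is finite on Dirac masses, as assumed in \cite[Theorems 4.1 and 4.2]{Pr}, then the optimal $\psi^*$ never takes the value $-\infty$. Indeed, $\psi^*(y)\ge\psi^C(x)-C(x,\delta_y)$ for any $x$ with $\psi^C(x)\in\R$. For the (increasing) convex functions on $\R^d$, part (iii) then gives the (increasing) convex optimizers of those theorems.
\end{remark}

\section{Applications}\label{sec:app}

Given any family of triples $(y_i,\xi_i,c_i)\in Y\times\PP_p(Y)\times[0,\infty)$, the class
\begin{equation}\label{eq:class}
E=\{f\in\Cp(Y):f(y_i)\le\xi_i(f)+c_i\text{ for all }i\}
\end{equation}
is closed and max-stable. Conversely, Theorem \ref{nec}(c) shows that every closed max-stable class has this form.

\subsection{Cones of Potentials}

\subsubsection{Convex and Subharmonic Potentials}
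The convex, increasing convex, separately convex and subharmonic functions in $\Cp(\R^d)$ each form a translation invariant cone of type \eqref{eq:class}. So do the plurisubharmonic functions in $\Cp(\mathbb C^d)$. In each case, \eqref{eq:dual} can be restricted to the cone for all marginals if and only if the cost decreases in the associated order. The first two cases are \cite[Theorems 1.1 and 3.1]{Pr}. In none of them is there a hull formula to check.

\subsubsection{Geodesically Convex Potentials}
On a Polish geodesic space, the functions in $\Cp(Y)$ that are convex along all geodesics form a cone of type \eqref{eq:class}. For every standard cost that decreases in the associated order, the dual can therefore be taken over $\nu$-integrable lsc geodesically convex functions. Neither local compactness nor a curvature bound is needed. For a barycentric cost on CAT$(\kappa)$ spaces, finer results are proved in \cite{GMO}.

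\subsection{Quantitative Constraints}

\subsubsection{Lipschitz Potentials}
Let $p=1$ and let $E$ be the class of $L$-Lipschitz functions on a Polish space. Then $D_E=LW_1$, where $W_1$ is the Wasserstein distance, and the integrable members of $\Eu$ are again $L$-Lipschitz. Hence $L$-Lipschitz potentials suffice for all marginals exactly when
\begin{equation}\label{eq:lip}
C(x,\rho')\le C(x,\rho)+LW_1(\rho,\rho')\qquad\text{for all }x,\rho,\rho'.
\end{equation}
This constraint can be combined with convexity.

\begin{corollary}
Let $C$ be a standard cost on $X\times\PP_1(\R^d)$. The supremum in \eqref{eq:dual} can be restricted to convex $L$-Lipschitz functions for all marginals if and only if $C$ is $\lc$-decreasing in its second argument and satisfies \eqref{eq:lip}.
\end{corollary}

\begin{proof}
Let $E$ be the class of convex $L$-Lipschitz functions. By Theorem \ref{main}, we must show that the two conditions together are equivalent to $E$-monotonicity. They follow from it, because $D_E\le LW_1$ and $D_E(\rho,\rho')=0$ when $\rho\lc\rho'$.

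Conversely, Jensen's inequality and linear test functions give $D_E(\delta_y,\xi)=L|y-\mean(\xi)|$. Let $\pi\in\Pi(\rho,\rho')$ be optimal in Theorem \ref{nec}(c), and let $\eta$ be the law of $\mean(\pi_y)$ under $\rho$. Then $\eta\lc\rho'$ and $LW_1(\rho,\eta)\le D_E(\rho,\rho')$. So $C(x,\rho')\le C(x,\eta)\le C(x,\rho)+D_E(\rho,\rho')$.
\end{proof}

For this class, Theorem \ref{nec}(c) is the convex Kantorovich--Rubinstein formula of \cite{GRST}.

\subsubsection{Lower Bounds on Second Derivatives}
Let $\lambda\ge0$, and let $\sigma_{y,r}$ be the uniform law on the sphere with centre $y$ and radius $r$. For $f\in\Cp(\R^d)$, the distributional inequality $\Delta f\ge-\lambda$ is equivalent to $f(y)\le\sigma_{y,r}(f)+\lambda r^2/(2d)$ for all $y,r$. Similarly, $D^2f\ge-\lambda I$ is equivalent to $f(y)\le\frac12f(y+v)+\frac12f(y-v)+\frac\lambda2|v|^2$ for all $y,v$. The second part of Theorem \ref{main} thus applies to both constraints, and to their combinations with Lipschitz bounds.

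\subsection{Classes with No Monotonicity Criterion}
For $d\ge2$, the supermodular functions in $\Cp(\R^d)$ form a closed cone that contains $y_1$ and $y_2$ but not $y_1\vee y_2$. The convex functions with $L$-Lipschitz gradient form a closed class that contains $y_1$ but not $y_1\vee0$. By Theorem \ref{nec}, each of these classes admits an $E$-monotone standard cost for which \eqref{eq:main} fails.

\section{General Result}\label{sec:gen}

For compact $Y$ and a semi-stable cone, \cite[Theorem 6.4]{Pr} identifies the restricted dual of a non-monotone cost with another weak transport problem. Related representations on compact spaces appear in \cite{Gh}. We give a formula of this kind that needs no compactness, no continuity of the potentials, and no convexity or semicontinuity of the cost.

Fix $\mu\in\PP(X)$ and $\nu\in\PP_p(Y)$. A \emph{measurable max-stable class} is a convex set $F$ of $\nu$-integrable Borel functions $Y\to(-\infty,\infty]$, each bounded below, that contains $0$ and is stable under finite maxima and addition of constants. For $\pi\in\Pi(\mu,\nu)$ put
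\[
G_\pi(x):=\esssup_{\psi\in F}\big(\psi^C(x)-\pi_x(\psi)\big).
\]
This is the $\mu$-essential supremum of a family of functions of $x$. It agrees $\mu$-a.e.\ with the supremum of a countable subfamily, and $0\le G_\pi(x)\le C(x,\pi_x)$ holds $\mu$-a.e.

\begin{theorem}\label{gen}
For every measurable max-stable class $F$ and every Borel cost $C\ge0$,
\[
\sup_{\psi\in F}\mu(\psi^C)-\nu(\psi)=\min_{\pi\in\Pi(\mu,\nu)}\int G_\pi\,d\mu.
\]
\end{theorem}

\begin{proof}
Let $s$ be the left-hand side. Clearly $s\le\mu(G_\pi)$ for every $\pi$. We may thus assume $s<\infty$, and then $\psi^C\in L^1(\mu)$ for all $\psi\in F$. For a finite Borel partition $(A_i)_{i\le n}$ of $X$ and $\psi_1,\dots,\psi_n\in F$, write $\sigma=(A_i,\psi_i)_{i\le n}$ and
\[
L_\sigma(\pi):=\sum_i\int_{A_i\times Y}\big(\psi_i^C(x)-\psi_i(y)\big)\,d\pi(x,y).
\]

\emph{Step 1: $\inf_\pi L_\sigma(\pi)\le s$ for each $\sigma$.}
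Let $T$ be the weak$^*$ compact convex set of all $t\in L^\infty(\nu)^n$ with $t_i\ge0$ and $\sum_it_i=1$. For $a\in\R^n$ and $t\in T$, put
\[
\Lambda_a(t):=\sum_i\Big[\int_{A_i}(\psi_i^C+a_i)\,d\mu-\nu\big(t_i(\psi_i+a_i)\big)\Big].
\]
The function $\psi:=\max_i(\psi_i+a_i)$ belongs to $F$, and $\psi^C\ge\psi_i^C+a_i$ for each $i$. Letting $t$ select a maximizing index gives $\min_T\Lambda_a\le J(\psi)\le s$. Since $\Lambda_a$ is affine in $a$, Lemma \ref{minimax} yields $t\in T$ with $\Lambda_a(t)\le s$ for all $a$. This forces $\nu(t_i)=\mu(A_i)$ for every $i$. Hence
\[
\pi:=\sum_{i:\,\mu(A_i)>0}\frac{\mu|_{A_i}\otimes(t_i\nu)}{\mu(A_i)}
\]
belongs to $\Pi(\mu,\nu)$, and $L_\sigma(\pi)=\Lambda_0(t)\le s$.

\emph{Step 2: one coupling works for all $\sigma$.}
The set $\Pi(\mu,\nu)$ is weakly compact, and each $L_\sigma$ is affine and continuous on it. To see continuity, approximate $\psi_i$ in $L^1(\nu)$ and then $1_{A_i}$ in $L^1(\mu)$ by bounded continuous functions. The errors are uniform in $\pi$ because the marginals are fixed.

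A convex combination of finitely many $L_\sigma$ is bounded above by a single $L_{\sigma'}$. Indeed, pass to the common refinement of the partitions, average the potentials on each cell, and use that $\psi\mapsto\psi^C$ is concave. By Step 1 and Lemma \ref{minimax}, there is a coupling $\pi$ with $L_\sigma(\pi)\le s$ for all $\sigma$.

\emph{Step 3: conclusion.}
Choose $\psi_1=0,\psi_2,\ldots$ in $F$ with $G_\pi(x)=\sup_i(\psi_i^C(x)-\pi_x(\psi_i))$ for $\mu$-a.e.\ $x$. The maximum of the first $n$ terms has integral $L_\sigma(\pi)\le s$, where $\sigma$ partitions $X$, up to null sets, according to the first maximizing index. Monotone convergence gives $\mu(G_\pi)\le s$.
\end{proof}

As a consequence, dual potentials can be built in finitely many steps from any countable list of functions that represents the cost.

\begin{corollary}
Suppose that $C(x,\rho)=\sup_{n\in\N}\big(a_n(x)-\rho(f_n)\big)\ge0$, where the $a_n:X\to\R$ are Borel and the $f_n$ are Borel functions of $p$-growth. Let $F$ be the smallest measurable max-stable class containing $f_n\vee(-m)$ for all $n,m\in\N$. Then $V(\mu,\nu)=\sup_{\psi\in F}\mu(\psi^C)-\nu(\psi)$.
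\end{corollary}

\begin{proof}
We have $(f_n\vee(-m))^C\ge a_n$. Moreover, $\pi_x(f_n\vee(-m))\to\pi_x(f_n)$ as $m\to\infty$, for $\mu$-a.e.\ $x$. So $G_\pi(x)=C(x,\pi_x)$ holds $\mu$-a.e.\ for every coupling, and Theorem \ref{gen} applies.
\end{proof}

\begin{remark}
The essential supremum in Theorem \ref{gen} cannot be replaced by a pointwise one. Let $X=Y=[0,1]$ and $C(x,\rho)=1-\rho(\{x\})$. Let $F$ consist of the functions $c+h$, where $c\in\R$ and $h\ge0$ is real-valued and vanishes outside a finite set. The choice $\psi=1_{\{x\}}$ shows that the pointwise supremum equals $C(x,\pi_x)$. However, $(c+h)^C=c$ outside a finite set. For atomless $\mu$ and $\nu=\delta_0$, the restricted dual value is therefore $0$, while $V(\mu,\nu)=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBP} J.~Backhoff-Veraguas, M.~Beiglb\"ock and G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58:203, 2019.

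\bibitem{BPRS} M.~Beiglb\"ock, G.~Pammer, L.~Riess and S.~Schrott. The fundamental theorem of weak optimal transport. arXiv:2501.16316, 2025.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Ci1} K.~J. Ciosmak. Applications of Strassen's theorem and Choquet theory to optimal transport problems, to uniformly convex functions and to uniformly smooth functions. arXiv:2001.11292, 2020.

\bibitem{Ci2} K.~J. Ciosmak. Localisation for constrained transports I: theory. Preprint, 2023.

\bibitem{DR} E.~Di~Nezza and A.~Rashkovskii. Regularity of rooftop envelopes. arXiv:2604.18855, 2026.

\bibitem{DW} I.~K. Djire and J.~Wiegerinck. Boundary relative extremal functions. arXiv:1611.01132, 2016.

\bibitem{Ed} D.~A. Edwards. Choquet boundary theory for certain spaces of lower semicontinuous functions. In \emph{Function Algebras}, pages 300--309. Scott-Foresman, 1966.

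\bibitem{Gh} N.~Ghoussoub. Linear transfers as minimal costs of dilations of measures in balayage order. arXiv:2212.05152, 2022.

\bibitem{GMO} N.~Gozlan, H.~Malamut and S.-I. Ohta. A Brenier--Strassen theorem on CAT$(\kappa)$ spaces. arXiv:2607.26671, 2026.

\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M. Samson and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273:3327--3405, 2017.

\bibitem{Me} P.-A. Meyer. \emph{Probability and Potentials}. Blaisdell, 1966.

\bibitem{Pr} F.~Pramenkovi\'c. Weak optimal transport: when is the dual potential convex? arXiv:2507.07200, 2025.

\bibitem{St} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36:423--439, 1965.

\bibitem{Wi} F.~Wikstr\"om. Jensen deficits for inhomogeneous Monge--Amp\`ere Dirichlet problems. arXiv:2606.09492, 2026.

\bibitem{YY} F.~Yang and K.~H. Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

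\end{thebibliography}

\end{document}
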